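# THE EXACT POWER OF EFFICIENT PERTURBATION TESTS IN THE PLANTED SUB-MATRIX MODEL, FROM HARDNESS OF RECOVERY

Claude

*Autonomous unpublished manuscript*

## Abstract

We test a planted sub-matrix model of size $k$ and strength $\lambda$ against a small perturbation of $(k,\lambda)$. The null hypothesis is itself planted, and the known lower bounds concern low-degree polynomials and lose poly-logarithmic factors. We work in the regime $\lambda k^2/n\gg\sqrt{\log n}$, $\lambda^2k\gg\log n$ and $\lim\lambda^2k^2/n<1/e$. Our only hardness assumption is that polynomial-size circuits cannot exactly recover the sub-matrix when both parameters are multiplied by some constant $1+\epsilon$. We prove that efficient tests then face a Gaussian shift experiment, whose log-likelihood ratio is a weighted count of trees. The best power at level $\alpha$ is $\Phi(\Phi^{-1}(\alpha)+\Delta)$ for an explicit $\Delta$, and polynomials of constant degree come arbitrarily close to it. The assumption is essentially necessary. If recovery is easy at $(1-\epsilon)(k,\lambda)$, an efficient test has vanishing errors whenever $\Delta$ stays away from zero.

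## 1 INTRODUCTION

Classical statistics describes a test between two close distributions down to the constant. The experiment looks like a Gaussian shift, and the Fisher information gives the best power. Much less is known when computation is limited. The usual evidence is a low-degree lower bound, which concerns polynomials and is hardest to obtain when the null hypothesis has latent structure.

We consider the planted sub-matrix model with parameter $\theta=(k,\lambda)$. The signal $x\in\{0,1\}^n$ and the symmetric observation $Y$, with zero diagonal, satisfy

$$x_i\overset{\text{i.i.d.}}{\sim}\mathrm{Ber}(\rho),\quad \rho=\frac kn,\qquad Y_{ij}\in\{-1,1\},\quad \mathbb E[Y_{ij}\mid x]=\lambda x_ix_j. \tag{1.1}$$

The entries $(Y_{ij})_{i<j}$ are independent given $x$. We write $\mathbb P_\theta$ for the joint law.

**Problem 1.2 (Complex testing).** *For $\theta'=(k',\lambda')$ close to $\theta$, test $\mathrm H_0:Y\sim\mathbb P_\theta$ against $\mathrm H_1:Y\sim\mathbb P_{\theta'}$.*

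**Problem 1.3 (Exact recovery).** *Given $Y\sim\mathbb P_\theta$, output $x$.*

Giancola (2025) and Carpentier et al. (2025) bound the low-degree advantage in problem 1.2 with an almost orthonormal basis. Their bounds indicate that, well below the recovery threshold, polynomials do no better than the global sum $\sum Y_{ij}$, up to powers of the degree. The first work leaves two questions open. Can some other algorithm beat this statistic (its subsection B.III)? And where does complex testing lie between detection and recovery (its remark 3.6)? We answer both in the regime of assumption 3.1.

**DOCUMENT STRUCTURE** Section 2 fixes the computational model and section 3 states the results. Section 4 bounds how well an algorithm can correlate with the signal. Section 5 identifies the optimal polynomials, and section 6 proves the main theorem. Appendix A proves the auxiliary lemmas and appendix B gives the matching bounds.

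**NOTATION** All parameters depend on $n\to\infty$, and $t\theta=(tk,t\lambda)$. We write $|x|=\sum x_i$, and $\Phi$ is the standard Gaussian distribution function. For an edge set $I$, we let $Y^I=\prod_{e\in I}Y_e$ and let $V(I)$ be its vertex set. The set $\mathcal T_v$ contains the $\binom nv v^{v-2}$ trees with $v$ vertices in $[n]$. The constants $c,C>0$ may change from line to line.

### 1.I *Contribution*

Suppose that exact recovery is hard at $(1+\epsilon)\theta$. We show that, against efficient tests, $\mathbb P_{\theta'}$ behaves like an exponential tilt of $\mathbb P_\theta$ by a count of trees (theorem 3.8). This is a computational form of local asymptotic normality, and it gives the whole optimal trade-off between the two errors.

We also prove the converse (theorem 3.10). Hence, up to a factor $1\pm\epsilon$ in the parameters, **beating tree counts in problem 1.2 is equivalent to solving problem 1.3**. The low-degree conjecture is not used.

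### 1.II *Related work*

Low-degree bounds between two planted laws appear in Rush et al. (2022) and Carpentier et al. (2025). Skeja et al. (2026) obtain sharp low-degree thresholds for counting communities. These results concern polynomials and locate thresholds, without giving the optimal power.

Exact power results are known for a pure noise null. Moitra and Wein (2023) treat the spiked Wigner model under a strengthened low-degree conjecture. Nagda and Wein (2026) replace that conjecture by hardness of strong detection. Nagda and Raghavendra (2025), building on Hirahara and Shimizu (2024), find the optimal advantage for planted clique under the planted clique hypothesis. These works are the closest to ours, and we take from them the plan of turning coarse hardness into an exact bound. Here the null is planted, detection is easy, and the assumption concerns a search problem.

That assumption is a circuit version of the planted dense subgraph recovery conjecture (see Brennan, Bresler and Huleihel 2018). The constant $1/e$ is the message-passing threshold (Deshpande and Montanari 2015; Hajek, Wu and Xu 2018). Evidence for hardness comes from Schramm and Wein (2022), Sohn and Wein (2025) and Li (2026). In part of the regime it also comes from the reductions of Bresler and Jiang (2023).

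**BORROWED TOOLS** Graph cloning is from Brennan, Bresler and Huleihel (2018). Amplification by random self-reduction follows Hirahara and Shimizu (2024). Validation on a held-out copy appears in Ding et al. (2025) and Li (2026). Lemma 4.5 is a quantitative relative of the next-bit argument of Yao (1982).

## 2 EFFICIENT ALGORITHMS (FOR UNFAMILIAR READERS)

Fix a function $\mathsf{cost}(n)\ge1$. The choice $\mathsf{cost}\equiv1$ gives non-uniform polynomial time.

**Definition 2.1.** *An algorithm is **efficient** if it is a sequence of randomized circuits of size $\mathsf{cost}(n)\,n^{O(1)}$. A function $F(Y)$ is **estimable** if $|F|\le n^{O(1)}$ and, for every $C$, an efficient algorithm computes it within $n^{-C}$ on every input, with failure probability at most $e^{-n}$.*

Estimable functions are stable under sums, products and Lipschitz maps. By sampling, they are also stable under averaging over an efficiently generated random modification of the input. We identify an efficient test with its rejection probability $A(Y)\in[0,1]$, which is estimable.

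Real parameters are hard-wired to polynomially many bits. The resulting errors are exponentially small and we omit them.

## 3 MAIN RESULT

**Assumption 3.1 (Regime).** *We have*
$$\frac{\lambda k^2}{n}\gg\sqrt{\log n},\qquad \lambda^2k\gg\log n,\qquad \mu:=\frac{\lambda^2k^2}{n}\to\mu_\infty\in[0,1/e).$$

The first condition makes detection easy. The second makes recovery possible with unlimited computation. The third places us below the message-passing threshold. Together they imply, for large $n$,
$$\rho\to0,\qquad\lambda\to0,\qquad k/\sqrt n\to\infty,\qquad \mu\ge1/n. \tag{3.2}$$

**Assumption 3.3 (Hard recovery).** *There is $\epsilon>0$ such that every efficient estimator has $\limsup_n\mathbb P_{(1+\epsilon)\theta}[\hat x=x]<1$.*

**Assumption 3.4 (Perturbation).** *The numbers $a=\log(k'/k)$ and $b=\log(\lambda'/\lambda)$ tend to zero and are not both zero.*

The size of the perturbation is measured by
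$$\Delta_d^2=\frac{k^2}{n}\sum_{v=2}^d\frac{v^{v-2}}{v!}\mu^{v-1}\big(va+(v-1)b\big)^2,\qquad\Delta=\Delta_\infty. \tag{3.5}$$
Let $w=w(\mu)\in[0,1)$ solve $w=\mu e^w$. The classical series for the tree function give
$$\Delta^2=\frac{k^2}{n}\left[(e^w-1)a^2+we^w\left(\frac{(a+b)^2}{1-w}-\frac{b^2}{2}\right)\right]. \tag{3.6}$$
With $U_v=\sum_{T\in\mathcal T_v}Y^T$, our statistic is
$$S_d=\sum_{v=2}^d\beta_v\,(U_v-\mathbb E_\theta U_v),\qquad\beta_v=\rho(\lambda\rho)^{v-1}\big(va+(v-1)b\big). \tag{3.7}$$
For fixed $d$ it is computable in polynomial time. We also use the cutoff $\psi_M(s)=\min\{1,(M+1-|s|)_+\}$.

**Theorem 3.8.** *Let assumptions 3.1, 3.3 and 3.4 hold, and let $\Delta=O(1)$.*

1. *For every $\delta>0$ there are constants $d,M$ such that every efficient test $A$ satisfies*
$$\limsup_n\big|\mathbb E_{\theta'}[A]-\mathbb E_\theta[A\Lambda]\big|\le\delta,\qquad\Lambda=\psi_M(S_d)\,e^{S_d-\Delta_d^2/2}.$$
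2. *Let $\alpha\in(0,1)$. Every efficient test with $\mathbb E_\theta[A]\le\alpha+o(1)$ satisfies*
$$\mathbb E_{\theta'}[A]\le\Phi\big(\Phi^{-1}(\alpha)+\Delta\big)+o(1).$$

The next two results match the theorem. They use no hardness assumption.

**Proposition 3.9 (Tree counts).** *Let assumptions 3.1 and 3.4 hold. Fix $d\ge3$, or $d=2$ if $2a+b\neq0$. Under either hypothesis, $(S_d-\mathbb ES_d)/\Delta_d$ converges to a standard Gaussian. The mean is $0$ under $\mathrm H_0$ and $(1+o(1))\Delta_d^2$ under $\mathrm H_1$. Moreover, $\liminf_n\Delta_d/\Delta\to1$ as $d\to\infty$.*

Thresholding $S_d$ therefore comes arbitrarily close to the bound of theorem 3.8. It has vanishing errors when $\Delta\to\infty$ and $d$ is a large constant.

**Theorem 3.10 (Converse).** *Let assumptions 3.1 and 3.4 hold, and let $\liminf\Delta>0$. Then some test, not necessarily efficient, has both errors tending to zero.*

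*Suppose also that, for constants $\epsilon\in(0,1)$ and $C$, an efficient estimator has $\mathbb P_{(1-\epsilon)\theta}[\hat x=x]\ge n^{-C}$ along an infinite set of $n$. Then an efficient test has both errors tending to zero along that set.*

### 3.I *Discussion*

**THE TWO BASIC PERTURBATIONS** For $\lambda'=\lambda+\eta$ with $k$ fixed, and for $k'=k+\zeta$ with $\lambda$ fixed, equation 3.6 gives respectively
$$\Delta^2\sim\frac{\eta^2k^4}{2n^2}\cdot e^{2w}\frac{1+w}{1-w},\qquad\qquad\Delta^2\sim\frac{\zeta^2}{n}\left(\frac{e^w}{1-w}-1\right).$$
The second formula gives the scale $\zeta\asymp n/(\lambda k)$. This agrees with assumption 6.34 of Giancola (2025). It is smaller than the scale $\sqrt{n/\lambda}$ in assumption 3.7 of that work, whose equation 6.26 omits the term linear in $\zeta/k$.

**IS THE GLOBAL SUM OPTIMAL?** The global sum is $S_2$ up to an affine map. If $\mu\to0$ and only one parameter moves, then $\Delta_2\sim\Delta$. Under assumption 3.3 the sum is then optimal among all efficient tests, including the constant.

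If $\mu_\infty>0$, it is not optimal. For a perturbation of strength it misses the factor $e^{2w}(1+w)/(1-w)$ in $\Delta^2$, which diverges as $\mu$ approaches $1/e$.

If $\mu\to0$ and the hypotheses have the same edge density, that is $2a+b=0$, paths with two edges are optimal and $\Delta^2\sim a^2\lambda^4k^6/(2n^3)$.

**BEYOND POLYNOMIAL TIME** The function $\mathsf{cost}$ is arbitrary. Under assumption 3.3, the optimal power is thus the same at every computational budget up to the one at which recovery is assumed hard.

### 3.II *First idea: a good statistic contains a direction*

Suppose that a statistic detects whether two given vertices belong to the signal. We reveal their rows one entry at a time and record how sensitive the statistic is to each entry. These sensitivities form computable vectors, and one of them must correlate with $x$. Hardness of recovery caps this correlation at the value $e^{w/2}k/\sqrt n$ given by the message-passing fixed point.

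### 3.III *Second idea: differentiate, then project*

The derivative of the power along a path from $\theta$ to $\theta'$ is the mean of an efficient statistic, given that two vertices are planted. Tree polynomials attain the cap above for such statistics. A projection argument then shows that they act as the likelihood ratio of the two vertices. Summing over pairs produces $S_d$.

## 4 HOW WELL CAN AN ALGORITHM CORRELATE WITH THE SIGNAL?

Assumption 3.1 is in force from here on. Let $\mathbb Q_{m,\bar\lambda}$ be the model of strength $\bar\lambda$ in which $x$ is uniform subject to $|x|=m$.

**Definition 4.1.** *A **probe** is an efficient algorithm that outputs $g\in[0,\infty)^n$ with $\|g\|\le1$. Fix $t>0$. A sequence $\tau$ is **reachable at level $t$** along an infinite set $\mathcal I$ if, for some probe, some constant $C$ and some sequences $m\le tk$ and $\bar\lambda\le t\lambda$,*
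$$\mathbb Q_{m,\bar\lambda}\big[\langle g,x\rangle\ge\tau\big]\ge n^{-C}\qquad\text{for }n\in\mathcal I.$$
*It is a **barrier at level $t$** if it is reachable along no infinite set.*

A barrier remains a barrier when we increase $\tau$ or decrease $t$. We use three more facts.

**(F1)** Let $t_1<t$, $1\le\bar k\le t_1k$ and $\bar\lambda\le t_1\lambda$. The law $\mathbb P_{(\bar k,\bar\lambda)}$ is a mixture of the $\mathbb Q_{m,\bar\lambda}$, in which $m>tk$ has exponentially small weight. So an inverse-polynomial success probability under this law gives reachability at level $t$. If instead $\tau$ is a barrier at level $t$, each probe has $\langle g,x\rangle<\tau$ except with probability $n^{-\omega(1)}$. The latter still holds given $x_1,x_2$.

**(F2)** By relabelling the vertices at random, we may take every probe to be permutation equivariant.

**(F3)** Let $G\ge0$ be an estimable vector. Suppose that, for a fixed $\delta>0$ and infinitely many $n$,
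$$\mathbb E\langle G,x\rangle\ge\max\big\{1,\ (1+\delta)\,\tau\,(\mathbb E\|G\|^2)^{1/2}\big\}$$
under a law as in definition 4.1 or (F1). Then $\tau$ is reachable at level $t$. Indeed, $\langle G,x\rangle-\tau\|G\|$ has mean at least $\delta/(1+\delta)$ and is at most polynomial. It therefore exceeds a positive constant with inverse-polynomial probability, and we normalize an accurate estimate of $G$.

The next three lemmas are proved in appendix A.

**Lemma 4.2 (Noise).** *Let $\mathcal K$ be a product Markov kernel on sign vectors whose coordinate transition probabilities are all at least $\kappa\in(0,1/2]$. Suppose that it maps a product law $\nu^+$ to a product law $\nu$ whose coordinate probabilities are at least $1/4$. There are $p\in(1,2)$ and $q\in(0,1)$, depending only on $\kappa$, such that for all $f\ge0$,*
$$\|\mathcal Kf\|_{L^2(\nu^+)}\le\|f\|_{L^p(\nu)},\qquad\mathbb E_{\nu^+}[(\mathcal Kf)^{-q}]\le1/\mathbb E_\nu[f^q].$$

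In the next two lemmas, $0<t<t'$ are fixed and $\bar\theta=(\bar k,\bar\lambda)$ satisfies $t'k\le\bar k=O(k)$ and $t'\lambda\le\bar\lambda=O(\lambda)$.

**Lemma 4.3 (Amplification).** *If $\tau\ge ck/\sqrt n$ is reachable at level $t$ along $\mathcal I$, then some probe has $\langle g,x\rangle\ge(1-o(1))\tau$ with $\mathbb P_{\bar\theta}$-probability tending to one along $\mathcal I$.*

**Lemma 4.4 (Boosting).** *There is a constant $K=K(t,t')$ with the following property. If $\sqrt{K\log(e/\mu)}/\lambda$ is reachable at level $t$ along $\mathcal I$, then an efficient estimator has $\mathbb P_{\bar\theta}[\hat x=x]\to1$ along $\mathcal I$.*

The threshold in lemma 4.4 is $o(\sqrt k)$, since $\mu\ge1/n$ and $\lambda^2k\gg\log n$.

### 4.I *From a statistic to a probe*

Let $R=\{1\}$ or $R=\{1,2\}$. We write $\mathbb P^1$ and $\mathbb P^0$ for the model given that $x_i=1$, respectively $x_i=0$, for all $i\in R$. The norm of $L^2(\mathbb P^0)$ is $\|\cdot\|_0$.

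**Lemma 4.5.** *Let $\tau$ be a barrier at level $t$ with $\lambda\tau=O(\sqrt{\log n})$, and take parameters $(\bar k,\bar\lambda)$ as in (F1). Let $F$ be estimable and, if $|R|=2$, not a function of $Y_{12}$. Then*
$$\mathbb E^1|F|\le(1+n^{-2})\,e^{|R|(\bar\lambda\tau)^2/2}\,\|F\|_0+n^{-\omega(1)}.$$

*Proof.* **(#1 factorization)** List the entries between $R$ and $R^c$ as $y_1,\dots,y_N$, and let $W$ collect the entries inside $R^c$. The pair $(W,x_{R^c})$ has the same law under $\mathbb P^0$ and $\mathbb P^1$. Given this pair, the $y_l$ are independent. They are uniform under $\mathbb P^0$. Under $\mathbb P^1$ the entry $y_l=Y_{ij}$, with $j\notin R$, has mean $m_l=\bar\lambda x_j$.

Fix $C$ and define
$$\phi_l=\Big(\mathbb E^0\big[F^2+n^{-2C}\mid W,y_1,\dots,y_l\big]\Big)^{1/2}.$$
As $y_l$ is a sign, we can write $\phi_l/\phi_{l-1}=c_l+s_ly_l$, where $c_l,s_l$ depend only on $W,y_1,\dots,y_{l-1}$. Since $\phi_l^2$ is a positive $\mathbb P^0$-martingale, $c_l^2+s_l^2=1$ and $c_l>|s_l|$. Hence
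$$0<c_l+s_lm_l\le\exp(s_lm_l-s_l^2/2).$$

Let $\mathcal M=\prod_l(c_l+s_ly_l)/(c_l+s_lm_l)$. Under $\mathbb P^1$ it has mean one given $(W,x)$. Split $s$ into the vectors $s^{(i)}$, $i\in R$, each indexed by $R^c$. Then
$$|F|\le\phi_N\le\phi_0\,\mathcal M\,\exp\Big(\sum_{i\in R}\big(\bar\lambda\langle s^{(i)},x\rangle-\tfrac12\|s^{(i)}\|^2\big)\Big).$$

**(#2 the probe)** Each $\phi_l^2$ is an average over uniform signs and is at least $n^{-2C}$. So we can efficiently compute $s^{(i)}$ within $n^{-3}$ in Euclidean norm. The normalized positive part of this estimate is a probe. By (F1), except with $\mathbb P^1$-probability $n^{-\omega(1)}$,
$$\langle s^{(i)},x\rangle\le\tau\|s^{(i)}\|+O(n^{-5/2}).$$
On this event the exponent is at most $|R|(\bar\lambda\tau)^2/2+O(n^{-5/2})$. The complementary event contributes $n^{-\omega(1)}$, because $F$ is polynomially bounded. Finally, $\mathbb E^1[\phi_0\mathcal M]=\mathbb E^0\phi_0\le\|F\|_0+n^{-C}$, and $C$ is arbitrary. □

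**Corollary 4.6.** *Let $\tau$ be a barrier at level $t'$ with $\lambda\tau=O(\sqrt{\log n})$. For all $t<t'$ and $\delta>0$, the sequence $(1+\delta)\,t'e^{(t'\lambda\tau)^2/2}\,k/\sqrt n$ is a barrier at level $t$.*

*Proof.* Suppose that this sequence, call it $\tau_1$, is reachable. Take $t_1\in(t,t')$. Lemma 4.3 gives an equivariant probe with $\mathbb E\langle g,x\rangle\ge(1-o(1))\tau_1$ under $\mathbb P_{t_1\theta}$, along a subsequence.

Let $F$ be $g_1$ averaged over the coins of the probe, and let $R=\{1\}$. Then $\mathbb E\langle g,x\rangle=t_1k\,\mathbb E^1F$ and $\|F\|_0^2\le(1+o(1))/n$. This contradicts lemma 4.5. □

### 4.II *The barrier*

**Proposition 4.7.** *Let assumptions 3.1 and 3.3 hold. For every $\delta>0$, the sequence $(1+\delta)e^{w(\mu_\infty)/2}k/\sqrt n$ is a barrier at some level $t>1$.*

*Proof.* **(#0 setup)** Put $t_\star=1+\epsilon/2$. By lemma 4.4 and assumption 3.3, there is $K$ such that $\tau_\star=\sqrt{K\log(e/\mu)}/\lambda$ is a barrier at level $t_\star$. All levels below lie in $(1,t_\star)$.

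Let $\gamma(t)$ be the supremum of the constants $c$ such that $ck/\sqrt n$ is reachable at level $t$. It is nondecreasing, and the constant probe shows that it is positive. Write $\gamma_t=\lim_{t'\downarrow t}\gamma(t')$. We must show $\gamma_1^2\le e^{w(\mu_\infty)}$. Steps #1 to #3 treat $\mu_\infty>0$, and step #4 treats $\mu_\infty=0$.

**(#1 upper recursion)** Here $\tau_\star=O(k/\sqrt n)$, so $\gamma$ is finite. Corollary 4.6 gives, for $t<t'$,
$$\gamma(t)^2\le t'^2\exp\big(t'^2\mu_\infty\gamma(t')^2\big). \tag{4.8}$$

**(#2 lower recursion)** One step of message passing gives, for $t<t'$,
$$\gamma(t')^2\ge t^2\exp\big(t^2\mu_\infty\gamma(t)^2\big). \tag{4.9}$$
To prove it, fix $0<c<\gamma(t)$ and $t_1\in(t,t')$. Work under $\mathbb P_{t_1\theta}$ along a suitable subsequence. By lemma 4.3 and (F1), an equivariant probe has
$$ck/\sqrt n\le\langle g,x\rangle\le(\gamma(t')+1)k/\sqrt n$$
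with probability $1-o(1)$.

Let $g^{(i)}$ be its output after row $i$ is replaced by fresh uniform signs. The modified input follows the model given $x_i=0$, and it is independent of the true row $i$ given $x$. Since $\rho\to0$, the same two bounds hold for $\sum_{j\ne i}g^{(i)}_jx_j$ with probability $1-o(1)$, for either value of $x_i$. Call this the good event.

With $s=t_1c\sqrt{\mu_\infty}$ and a constant $B$, set
$$F_i=\prod_{j\ne i}\big(1+sg_j^{(i)}Y_{ij}\big),\qquad G_i=\min\{|F_i|,B\}.$$
If $x_i=0$, then $\mathbb EF_i^2\le e^{s^2}$. If $x_i=1$, integrate over row $i$ on the good event. The mean of $F_i$ is
$$\prod_{j\ne i}\big(1+st_1\lambda g^{(i)}_jx_j\big)\ge e^{s^2}-o(1),$$
because $\lambda\to0$. Its second moment is at most a constant $C$ that does not depend on $B$. Using $G_i\ge F_i-F_i^2/B$, we get
$$\mathbb E\langle G,x\rangle\ge t_1k\big(e^{s^2}-C/B-o(1)\big),\qquad\mathbb E\|G\|^2\le n\big(e^{s^2}+o(1)\big).$$
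Average $G$ over its coins, apply (F3) and let $B\to\infty$. This gives $\gamma(t')\ge t_1e^{s^2/2}$, and equation 4.9 follows.

**(#3 the two fixed points)** The equation $u=e^{\mu_\infty u}$ has two roots $e^{w(\mu_\infty)}<u_+$, and $u>e^{\mu_\infty u}$ holds exactly between them. For $t>1$, taking right limits in equation 4.9 gives $\gamma_t^2>\exp(\mu_\infty\gamma_t^2)$. Hence $\gamma_1^2\le\gamma_t^2<u_+$. Equation 4.8 gives $\gamma_1^2\le\exp(\mu_\infty\gamma_1^2)$. Together they force $\gamma_1^2\le e^{w(\mu_\infty)}$.

**(#4 vanishing $\mu$)** We claim that, for every $c>0$, the sequence $\tau=\sqrt{c\log(1/\mu)}/\lambda$ is a barrier at every level $t<t_\star$.

Suppose not, and take $t<t_1<t_2<t_\star$. By lemma 4.3, along a subsequence there are $m\in[t_1k/2,t_2k]$ and an equivariant probe with $\mathbb E\langle g,x\rangle\ge\tau/4$ under $\mathbb Q_{m,t_1\lambda}$. The barrier $\tau_\star$ also gives $\mathbb E\langle g,x\rangle\le2\tau_\star$. By equivariance we may fix $x$.

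Since $\tau\gg k/\sqrt n$, we can choose $B\to\infty$ with $Bk/\sqrt n=o(\tau)$. Let $f_i$ be $g_i\mathbb 1\{g_i>B/\sqrt n\}$ averaged over the coins. Then $\mathbb E\langle f,x\rangle\ge\tau/5$, and equivariance gives
$$\begin{aligned}
&\|f_i\|_1\le2\tau_\star/m, &&\|f_i\|_2^2\le1/m &&\text{if }x_i=1,\\
&\|f_i\|_1\le\sqrt n/(B(n-m)), &&\|f_i\|_2^2\le1/(n-m) &&\text{if }x_i=0.
\end{aligned}$$

On an input of strength $t_2\lambda$, let $\mathcal K$ keep each entry with probability $t_1/t_2$ and otherwise replace it by a uniform sign. Put $G=\mathcal Kf$, so that $\mathbb E\langle G,x\rangle\ge\tau/5$. Lemma 4.2 and Hölder's inequality give $\|G_i\|_2\le\|f_i\|_1^\vartheta\|f_i\|_2^{1-\vartheta}$ with $\vartheta=2/p-1>0$. Therefore
$$\mathbb E\|G\|^2\le(4\tau_\star^2/m)^\vartheta+(2/B^2)^\vartheta\to0.$$
By (F3), every constant multiple of $\tau$ is reachable at level $t_2$. This is impossible since $\tau_\star=O(\tau)$, and the claim is proved.

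Now apply corollary 4.6 with $c=1/(2t_\star^2)$. It gives, at every level below $t_\star$, a barrier $\tau_1=O(\mu^{-1/4})k/\sqrt n$. As $\lambda\tau_1=O(\mu^{1/4})\to0$, a second application gives $\gamma(t)\le t'$ for all $t<t'$. Hence $\gamma_1\le1=e^{w(0)/2}$. □

## 5 TREE POLYNOMIALS

### 5.I *Global counts*

Let $\Gamma$ be a fixed abstract tree, or skeleton, with $v\ge2$ vertices. For $B\subseteq V(\Gamma)$, let $W_B$ be the sum of $Y^{\pi(\Gamma)}$ over the injections $\pi:V(\Gamma)\to[n]$ such that $\{u:x_{\pi(u)}=1\}=B$. The next lemma says that embeddings touching the signal add little to the fluctuations.

**Lemma 5.1.** *Take parameters of the same order as $(k,\lambda)$, and let $B\neq\varnothing$.*

1. *If $B\ne V(\Gamma)$, then $\mathbb EW_B^2=O(\rho n^v)$. If $B=V(\Gamma)$, then $\mathrm{Var}\,W_B=O(\rho n^v)$.*
2. *If two vertices outside $B$ are required to map to $1$ and $2$, the restricted sum has second moment $O(\rho n^{v-2})$ under $\mathbb P^0$, with $R=\{1,2\}$.*

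*Proof.* See appendix A. □

Define $N_v=\sum_{T\in\mathcal T_v}Y^T\prod_{i\in V(T)}(1-x_i)$, the count of trees that avoid the signal. These variables are centered and orthogonal, with $\mathbb EN_v^2\sim n^vv^{v-2}/v!$.

Consider the path $\theta_h=(ke^{ha},\lambda e^{hb})$, $h\in[0,1]$, and write $\mathbb E_h$ for its expectation.

**Corollary 5.2.** *Under assumption 3.4, for fixed $d$ and uniformly in $h$,*
$$\mathbb E_hS_d=(1+o(1))\,h\Delta_d^2,\qquad\mathbb E_h\Big(S_d-\mathbb E_hS_d-\sum_{v=2}^d\beta_vN_v\Big)^2=o(\Delta_d^2).$$
*Moreover, $\mathbb E_h(\sum_v\beta_vN_v)^2\sim\Delta_d^2$.*

*Proof.* We have $\mathbb E_hU_v=|\mathcal T_v|\lambda^{v-1}\rho^ve^{h(va+(v-1)b)}$, which gives the mean. Lemma 5.1 gives $\mathrm{Var}(U_v-N_v)=O(\rho n^v)$. Finally, $\beta_v^2n^vv^{v-2}/v!$ is the $v$-th term of $\Delta_d^2$. □

### 5.II *The efficient likelihood ratio of two vertices*

From now on $R=\{1,2\}$. For parameters $(\bar k,\bar\lambda)$ and $\bar\rho=\bar k/n$, define
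$$L_d=\sum_{v=2}^d(\bar\lambda\bar\rho)^{v-2}\sum_{T\in\mathcal T_v:\ 12\in T}Y^{T\setminus12}.$$

**Proposition 5.3.** *Let assumptions 3.1 and 3.3 hold, with $\bar k\sim k$ and $\bar\lambda\sim\lambda$. There are constants $\varepsilon_d\to0$, depending only on $\mu_\infty$, such that every estimable $F$ that is not a function of $Y_{12}$ and has $\|F\|_0\le1$ satisfies*
$$\big|\mathbb E^1F-\mathbb E^0[FL_d]\big|\le(\varepsilon_d+o(1))\sqrt\mu.$$

*Proof.* Write $\bar\mu=\bar\lambda^2\bar k^2/n$ and $\bar w=w(\bar\mu)\asymp\mu$.

**(#1 upper bound)** The barrier of proposition 4.7 satisfies $(\bar\lambda\tau)^2=(1+\delta)^2(1+o(1))\bar w$. Let $H$ be estimable and not a function of $Y_{12}$. Since $\delta$ is arbitrary and $\mu\ge1/n$, lemma 4.5 gives $\mathbb E^1H\le(e^{\bar w}+o(\mu))\|H\|_0+o(\mu)$. Therefore
$$2\mathbb E^1H-\|H\|_0^2\le e^{2\bar w}+o(\mu). \tag{5.4}$$

**(#2 trees nearly attain it)** There are $f_j=\binom{n-2}{j}2(j+2)^{j-1}$ trees with $j+2$ vertices that contain the edge $12$. Set
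$$\Sigma_d=\sum_{j=0}^{d-2}\frac{2(j+2)^{j-1}}{j!}\bar\mu^j.$$
For each such tree $\mathbb E^1Y^{T\setminus12}=(\bar\lambda\bar\rho)^j$, so $\mathbb E^1L_d=\Sigma_d+o(\mu)$.

Under $\mathbb P^0$, the terms with $j\ge1$ are centered. Their parts that avoid the signal are orthogonal, with second moments $(1-\bar\rho)^jf_j$ before weighting. Multiplying by the sign $Y_{12}$ and using lemma 5.1, the remaining parts have second moments $O(\rho n^j)$. Hence $\|L_d\|_0^2=\Sigma_d+o(\mu)$ as well.

Lagrange inversion gives $\Sigma_\infty=e^{2\bar w}$. Since $\mu_\infty<1/e$, we have $e^{2\bar w}-\Sigma_d\le\varepsilon_d^2\mu$ for large $n$, with positive constants $\varepsilon_d\to0$.

**(#3 projection)** Apply equation 5.4 to $H=L_d\pm\varepsilon_d\sqrt\mu\,F$. Expanding and using step #2,
$$2\varepsilon_d\sqrt\mu\,\big|\mathbb E^1F-\mathbb E^0[FL_d]\big|\le2\varepsilon_d^2\mu+o(\mu).\qquad\square$$

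## 6 BOUNDING THE POWER: PROOF OF THE MAIN THEOREM

Put $\xi=|a|+|b|$. The forms $2a+b$ and $3a+2b$ are linearly independent, so the first two terms of equation 3.5 give
$$\Delta\ge c\,\xi\mu\,k/\sqrt n. \tag{6.1}$$
The next proposition says that $S_d$ acts as the score on every efficient statistic.

**Proposition 6.2.** *Let assumptions 3.1, 3.3 and 3.4 hold. There are constants $\varepsilon_d'\to0$ such that, for every estimable $A$ with $|A|\le1$ and every sequence $h=h_n\in[0,1]$,*
$$\Big|\frac{\mathrm d}{\mathrm dh}\mathbb E_h[A]-\mathbb E_h\big[A\,(S_d-\mathbb E_hS_d)\big]\Big|\le(\varepsilon_d'+o(1))\,\Delta.$$

*Proof.* Averaging $A$ over relabellings changes neither term, so we take $A$ invariant.

**(#1 a stronger observation)** Fix $t_0\in(1,1+\epsilon/2)$ with $t_0^2\mu_\infty<1/e$. The parameter $(k,t_0\lambda)$ satisfies assumption 3.1.

It also satisfies assumption 3.3, with any $\epsilon'>0$ such that $(1+\epsilon')t_0<1+\epsilon/2$. Otherwise the probe $\hat x/\|\hat x\|$ would reach $\sqrt k/2\ge\tau_\star$ at level $1+\epsilon/2$, against step #0 of proposition 4.7. So proposition 5.3 applies to
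$$\bar\rho=\rho e^{ha},\qquad\bar\lambda=t_0\lambda e^{hb}.$$
Let $Y^+$ follow this model, with expectation $\bar{\mathbb E}$ and conditional versions $\mathbb E^0,\mathbb E^1$. Keep each entry of $Y^+$ with probability $r=1/t_0$, and otherwise replace it by a uniform sign. The result $Y$ has law $\mathbb P_{\theta_h}$. Set $\tilde A(Y^+)=\mathbb E[A(Y)\mid Y^+]$. This function is estimable and does not depend on $h$.

**(#2 gradient bound)** Write $\tilde A(y)=\sum_I\hat A_Iy^I$ and $\partial_e\tilde A(y)=\sum_{I\ni e}\hat A_Iy^{I\setminus e}$. Given $Y^+=y$, the variables $(Y_e-ry_e)/\sqrt{1-r^2}$ are orthonormal. The coefficient of $A$ on each of them is $\sqrt{1-r^2}\,\partial_e\tilde A(y)/r$. Bessel's inequality gives
$$\sum_e(\partial_e\tilde A)^2\le r^2/(1-r^2)$$
pointwise. By invariance and $\bar\rho\to0$, it follows that $\|\partial_{12}\tilde A\|_0\le C/n$.

**(#3 the derivative)** We have $\mathbb E_h[A]=\sum_I\hat A_I\bar\lambda^{|I|}\bar\rho^{|V(I)|}$. Differentiating in $h$ multiplies the term $I$ by
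$$b|I|+a|V(I)|=\sum_{ij\in I}c_I(ij),\qquad c_I(ij)=b+\frac a{\deg_I(i)}+\frac a{\deg_I(j)}.$$
Define the operator $\mathcal Dy^{I\setminus12}=c_I(12)\,y^{I\setminus12}$ for $I\ni12$. Under $\mathbb P^1$, the monomial indexed by $I\setminus12$ has mean $\bar\lambda^{|I|-1}\bar\rho^{|V(I)|-2}$. By invariance,
$$\frac{\mathrm d}{\mathrm dh}\mathbb E_h[A]=\binom n2\bar\lambda\bar\rho^2\,\mathbb E^1\big[\mathcal D\partial_{12}\tilde A\big]. \tag{6.3}$$

Let $\mathcal K_u^{(i)}$ keep each entry of row $i$ with probability $u$ and otherwise replace it by a uniform sign. Checking on monomials,
$$\mathcal D=b+a\int_0^1\big(\mathcal K_u^{(1)}+\mathcal K_u^{(2)}\big)\,\mathrm du.$$
So $\mathcal D/\xi$ preserves estimability. Rows 1 and 2 are uniform and independent of the rest under $\mathbb P^0$, so $\mathcal D$ is self-adjoint on $L^2(\mathbb P^0)$ with norm at most $2\xi$.

Apply proposition 5.3 to $\mathcal D\partial_{12}\tilde A$, whose norm is at most $C\xi/n$. It replaces the mean in equation 6.3 by $\mathbb E^0[\partial_{12}\tilde A\cdot\mathcal DL_d]$. By equation 6.1, the resulting error in the derivative is at most
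$$Cn^2\lambda\rho^2\cdot\frac\xi n\,(\varepsilon_d+o(1))\sqrt\mu=C(\varepsilon_d+o(1))\,\xi\mu\frac k{\sqrt n}\le C(\varepsilon_d+o(1))\Delta.$$

**(#4 summing over pairs)** Under $\mathbb P^0$, the entry $Y^+_{12}$ is uniform and independent of the others. So for a tree $T\ni12$,
$$\mathbb E^0\big[\partial_{12}\tilde A\cdot(Y^+)^{T\setminus12}\big]=(1-\bar\rho)^{-2}\,\bar{\mathbb E}\big[(1-x_1)(1-x_2)\,\tilde A\,(Y^+)^T\big].$$
Using invariance again, the main term is
$$\frac{\bar\rho}{(1-\bar\rho)^2}\sum_{v=2}^d(\bar\lambda\bar\rho)^{v-1}\,\bar{\mathbb E}[\tilde AX_v],\qquad X_v=\sum_{T\in\mathcal T_v}(Y^+)^T\sum_{ij\in T}c_T(ij)(1-x_i)(1-x_j). \tag{6.4}$$

The difference $X_v-(va+(v-1)b)N_v(Y^+)$ is zero for $v=2$. For $v\ge3$ it is a bounded number of sums $W_B$, with $\varnothing\ne B\ne V(\Gamma)$ and coefficients $O(\xi)$. By lemma 5.1, its contribution to equation 6.4 is
$$O\big(\rho(\lambda\rho)^{v-1}\xi\sqrt{\rho n^v}\big)=O\big(\sqrt\rho\;\xi\mu^{(v-1)/2}k/\sqrt n\big)=o(\Delta).$$

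**(#5 back to $Y$)** On an edge that avoids the signal, $\mathbb E[Y_e^+\mid Y,x]=rY_e$. By conditional independence,
$$\bar{\mathbb E}[\tilde AN_v(Y^+)]=r^{v-1}\mathbb E_h[AN_v(Y)].$$
Since $r\bar\lambda\sim\lambda$ and $\bar\rho\sim\rho$, equation 6.4 equals $\mathbb E_h[A\sum_v\beta_vN_v]+o(\Delta)$. Corollary 5.2 concludes. □

### 6.I *Finalization*

*Proof of theorem 3.8.* **(claim #1)** Define
$$A_h=A\,\psi_M(S_d)\exp\big((1-h)S_d-(1-h^2)\Delta_d^2/2\big),\qquad J(h)=\mathbb E_h[A_h].$$
Then $J(0)=\mathbb E_\theta[A\Lambda]$ and $J(1)=\mathbb E_{\theta'}[A\psi_M(S_d)]$. For any sequence $h_n$, the function $A_{h_n}$ is estimable and bounded by $e^{M+1}$. Proposition 6.2 therefore applies uniformly in $h$.

The derivative of $A_h$ in $h$ is $A_h(h\Delta_d^2-S_d)$. Its term in $S_d$ cancels the one coming from the law, leaving
$$|J'(h)|\le e^{M+1}\Big(\big|h\Delta_d^2-\mathbb E_hS_d\big|+(\varepsilon_d'+o(1))\Delta\Big)=e^{M+1}\varepsilon_d'\Delta+o(1),$$
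by corollary 5.2. The same corollary and Markov's inequality give
$$\mathbb P_{\theta'}[|S_d|>M]\le(\Delta^2+\Delta^4+o(1))/M^2.$$
Choosing $M$ large and then $d$ large proves the claim. We may take $d\ge3$.

**(claim #2)** Fix $\delta$ and take $d,M$ from claim #1. It suffices to argue along subsequences on which $\Delta_d$ converges to some $\sigma$. For every $u>0$,
$$\mathbb E_\theta[A\Lambda]\le u\alpha+\mathbb E_\theta(\Lambda-u)_++o(1).$$
The variable $\Lambda$ is bounded. By proposition 3.9, the limit superior of the right-hand side is at most
$$u\alpha+\mathbb E\big(e^{\sigma Z-\sigma^2/2}-u\big)_+,$$
where $Z$ is standard Gaussian. For $u=\exp(-\sigma\Phi^{-1}(\alpha)-\sigma^2/2)$ this equals $\Phi(\Phi^{-1}(\alpha)+\sigma)$. Since $\Delta_d\le\Delta$ and $\delta$ is arbitrary, the claim follows. □

### 6.II *Final remarks*

Theorem 3.8 is conditional on assumption 3.3, which we do not prove. By theorem 3.10, any unconditional proof of its conclusion for a perturbation with $\Delta\asymp1$ would also prove hardness of recovery at $(1-\epsilon)\theta$.

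The two theorems leave out one case: recovery is hard at every $(1-\epsilon)\theta$ and easy at every $(1+\epsilon)\theta$. We also do not treat $\mu_\infty=1/e$, sparse graphs, or the generalized models of Giancola (2025, subsec. 6.IV).

## A PROOFS OF THE AUXILIARY LEMMAS

**Lemma A.1 (Cloning).** *If $\prod_j(1+\lambda_j)\le1+\bar\lambda$, an observation of strength $\bar\lambda$ can be efficiently turned into copies of strengths $\lambda_j\ge0$ that share $x$ and are independent given $x$.*

*Proof.* For two copies, map each entry $y$ to the pair of signs $(u_1,u_2)$ with probability
$$\tfrac14\Big[1+y\,\big((1+\lambda_1u_1)(1+\lambda_2u_2)-1\big)/\bar\lambda\Big].$$
These numbers are nonnegative and sum to one. Averaging over $y$ gives $1/4$ if $\mathbb Ey=0$. It gives $(1+\lambda_1u_1)(1+\lambda_2u_2)/4$ if $\mathbb Ey=\bar\lambda$. Iterate for more copies. □

Since $\lambda\to0$, the condition holds for large $n$ whenever $\bar\lambda=O(\lambda)$ and $\sum\lambda_j\le(1-c)\bar\lambda$.

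*Proof of lemma 4.2.* Let $\mathcal R$ resample each coordinate from $\nu$ with probability $\kappa$. We use two published inequalities.

- If the coordinate probabilities are at least $1/4$, then $\|\mathcal Rf\|_2\le\|f\|_p$ for some $p=p(\kappa)\in(1,2)$ (O'Donnell 2014, chap. 10).
- On any product space, $\|\mathcal Rf\|_{q_1}\ge\|f\|_{q_2}$ for $f\ge0$ and $q_1<q_2<1$, provided $1-\kappa\le(1-q_2)/(1-q_1)$ (Mossel, Oleszkiewicz and Sen 2013).

In the second we take $q_2=-q_1=q$ small.

Write each factor as $\mathcal K_e=(1-\kappa)\mathcal K'_e+\kappa\nu_e$. The product kernel $\mathcal K'$ also maps $\nu^+$ to $\nu$, and $\mathcal Kf=\mathcal K'\mathcal Rf$. Both claims follow from Jensen's inequality for $\mathcal K'$, applied to $u^2$ and to $u^{-q}$. □

*Proof of lemma 4.3.* Let $g_0,m,\lambda_0,C$ witness reachability, with $g_0$ equivariant. Fix $t_1\in(t,t')$. Clone the input into $Y'$ of strength $t_1\lambda$ and $Y''$ of strength $\lambda''=(t'-t_1)\lambda/2$. Condition on $x$. With high probability $|x|\ge tk\ge m$.

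**(#1 a list of candidates)** One trial has four steps:

1. Draw $\ell$ uniformly in $\{0,\dots,n\}$.
2. Replace the first $\ell$ rows and columns of $Y'$ by uniform signs.
3. Keep each other entry with probability $\lambda_0/(t_1\lambda)$, and otherwise replace it by a uniform sign.
4. Run $g_0$.

For some $\ell_0$, zeroing the first $\ell_0$ coordinates of $x$ leaves a vector $z$ with $|z|=m$. For this value, steps 2 and 3 form a kernel $\mathcal K$ as in lemma 4.2, with $\kappa=(1-t/t_1)/2$. Its output law $\nu$ is the model with signal $z$ and strength $\lambda_0$.

Let $f(y)$ be the probability that $\langle g_0(y),z\rangle\ge\tau$. Then $\mathbb E_\nu f^q\ge\mathbb E_\nu f\ge n^{-C}$. By lemma 4.2 and Markov's inequality, $\mathcal Kf(Y')\ge n^{-(C+1)/q}$ with probability at least $1-1/n$. So, with high probability, polynomially many trials include a candidate with $\langle g,x\rangle\ge\langle g,z\rangle\ge\tau$.

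**(#2 selection)** Give each candidate the score $\sum_{i<j}(g_i+g_j)Y''_{ij}$. Its conditional mean is $\lambda''(|x|-1)\langle g,x\rangle$. By Hoeffding's inequality, with high probability all scores are within $O(\sqrt{n\log n})$ of their means. The candidate with the highest score therefore has correlation at least
$$\tau-O\big(\sqrt{n\log n}/(\lambda k)\big)=\tau-o(k/\sqrt n).\qquad\square$$

*Proof of lemma 4.4.* **(#1 one step)** Suppose that $\|g\|\le1$ and $\langle g,x\rangle\ge\tau$. Take a fresh copy $Y'$ of strength $\lambda_1$, and suppose that $\sigma=\lambda_1\tau\ge7$. The variable $(Y'g)_i$ has mean zero if $x_i=0$, and mean at least $\sigma-1$ if $x_i=1$. By Hoeffding's inequality, the set $\mathcal S=\{i:(Y'g)_i\ge\sigma/2\}$ misclassifies each vertex with probability at most $e^{-\sigma^2/16}$.

By Markov's inequality, with probability at least $1-2e^{-\sigma^2/32}$, the set contains at least half of the signal and at most $ne^{-\sigma^2/32}$ other vertices. The normalized indicator $g'$ of $\mathcal S$ then satisfies
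$$\langle g',x\rangle\ge\min\Big\{\frac{\sqrt{|x|}}2,\ \frac{|x|}{3\sqrt n}e^{\sigma^2/64}\Big\}. \tag{A.2}$$

**(#2 iteration)** Fix $t<t_1<t_2<t_3<t_4<t'$, and put $c=(t_2-t_1)/4$. Start from $\mathbb P_{(t_1k,t_2\lambda)}$. Clone one copy of strength $t_1\lambda$, and copies of strengths $c2^{-j}\lambda$ for $0\le j\le O(\log n)$.

Lemma 4.3, applied to the first copy, gives with high probability a correlation of at least $\tau_0=\sqrt{K\log(e/\mu)}/(2\lambda)$. Set $\tau_j=4^j\tau_0$. Round $j$ applies step #1 to $\tau_j$ and the $j$-th copy, so $\sigma_j=c2^j\lambda\tau_0$. If $K$ is large enough, then $\sigma_0\ge7$ and
$$\frac{t_1\sqrt\mu}{6}\,e^{\sigma_j^2/64}\ge\lambda\tau_{j+1}\quad\text{for all }j\ge0,\qquad\sum_j2e^{-\sigma_j^2/32}\le\frac14.$$
On the event $|x|\ge t_1k/2$, equation A.2 shows that a successful round $j$ gives correlation at least $\min\{\sqrt{t_1k}/4,\tau_{j+1}\}$. After $O(\log n)$ rounds we reach $\sqrt{t_1k}/4$, with probability at least $1/2$. By (F1), this value is reachable at level $t_3$ along $\mathcal I$, up to finitely many $n$.

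**(#3 clean-up)** Under $\mathbb P_{\bar\theta}$, clone copies of strengths $t_4\lambda$ and $(t'-t_4)\lambda/2$. Lemma 4.3 on the first gives correlation at least $\sqrt{t_1k}/5$ with high probability. Step #1 on the second then has $\sigma^2\asymp\lambda^2k\gg\log n$. A union bound shows that no vertex is misclassified. □

*Proof of lemma 5.1.* Let $\bar\lambda$ be the strength and condition on $x$. Write $Y_{ij}=Z_{ij}+\bar\lambda x_ix_j$, where the $Z_{ij}$ are independent and centered, with variance at most one.

Expand $W_B$ according to the set $J$ of edges on which we choose the mean. These edges lie inside $B$. Let $V'$ be the set of vertices covered by the other edges, and put $u=v-|V'|$. The $u$ uncovered vertices lie in $B$.

Suppose first that $V'\ne\varnothing$. Since $\Gamma$ is connected, $|J|\ge u$ and $V'\cap B\ne\varnothing$. Each injection of $V'$ has the same number of admissible extensions, at most $|x|^u$. Each resulting monomial in $Z$ is correlated with at most $v!$ of them. So the term has conditional second moment at most
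$$C\bar\lambda^{2u}\,|x|^{2u}\,|x|^{|V'\cap B|}\,n^{|V'\setminus B|}.$$
Its expectation is $O\big((\lambda k)^{2u}\rho\,n^{v-u}\big)=O(\mu^u\rho n^v)$. Pinning two vertices outside $B$ removes a factor $n^2$.

The case $V'=\varnothing$ occurs only when $B=V(\Gamma)$. The term is then $\bar\lambda^{v-1}|x|(|x|-1)\cdots(|x|-v+1)$. Its variance is $O(\lambda^{2v-2}k^{2v-1})=O(\mu^{v-1}\rho n^v)$. □

## B MATCHING BOUNDS

### B.I *Tree counts*

*Proof of proposition 3.9.* Given $x$, the $N_v$ are sums of signed tree counts in a uniform random graph on $n-|x|\sim n$ vertices. In such a graph, the normalized signed counts of finitely many non-isomorphic connected graphs converge jointly to independent standard Gaussians (Janson 1994). Corollary 5.2 then gives the limit laws and the means.

By equation 6.1, which uses only the definition of $\Delta$,
$$\Delta^2-\Delta_d^2\le\frac{k^2\xi^2}{n}\sum_{v>d}\frac{v^v\mu^{v-1}}{v!}\le C\Delta^2\sum_{v>d}\frac{v^v\mu^{v-3}}{v!}.$$
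Since $\mu_\infty<1/e$, the last sum tends to zero as $d\to\infty$, uniformly for large $n$. □

### B.II *When recovery is easy*

*Proof of theorem 3.10.* **(#1 unlimited computation)** Let $\hat z$ maximize $\sum_{i<j}z_iz_j(Y_{ij}-\lambda/2)$ over $z\in\{0,1\}^n$.

Suppose that $z$ is obtained from $x$ by $u_1$ deletions and $u_2$ additions, and put $u=u_1+u_2$. At least $u_1(|x|-1)/2$ pairs are lost. If $u_2>2u_1$, at least $u_2|x|$ pairs are gained. So at least $u(|x|-1)/6$ pairs change.

Under either hypothesis, each changed pair lowers the expected objective by at least $\lambda/4$. Hoeffding's inequality and a union bound give
$$\mathbb P[\hat z\ne x]\le o(1)+\sum_{u\ge1}n^ue^{-cu\lambda^2k}=o(1).$$

Once $x$ is known, its size separates the hypotheses if $a^2k\to\infty$. The average entry on its support separates them if $b^2\lambda^2k^2\to\infty$. Equation 3.5 gives
$$\Delta^2=O(\rho\,a^2k+\rho^2b^2\lambda^2k^2).$$
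Since $\liminf\Delta>0$ and $\rho\to0$, the larger of the two quantities diverges. So some test has vanishing errors, that is,
$$\sum_y\min\{\mathbb P_\theta(y),\mathbb P_{\theta'}(y)\}\to0.$$

**(#2 an efficient test)** The given estimator makes $c\sqrt k$ reachable at level $1-\epsilon/2$. By lemma 4.4, there are efficient estimators $\hat x_0$ and $\hat x_1$ that recover $x$ with high probability under $\theta$ and $\theta'$ respectively, along the given set of $n$. Fix their coins so that they are deterministic. Define the explicit joint likelihoods
$$q_0(y)=\mathbb P_\theta[x=\hat x_0(y),\,Y=y],\qquad q_1(y)=\mathbb P_{\theta'}[x=\hat x_1(y),\,Y=y].$$
Each is efficiently computable, is dominated by the corresponding law of $Y$, and has total mass $1-o(1)$. The test that rejects when $q_1(Y)>q_0(Y)$ therefore has total error at most
$$\sum_y\min\{q_0(y),q_1(y)\}+o(1)\le\sum_y\min\{\mathbb P_\theta(y),\mathbb P_{\theta'}(y)\}+o(1)=o(1).\qquad\square$$
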